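# Classifying tractable robust counterparts of nonlinear sums under separable uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Fenchel duality gives tractable robust counterparts for inequalities that are concave in the uncertain parameters. We determine when concavity can be dropped in the following setting. The constraint is a nonnegative sum of Lipschitz functions from a fixed finite library, evaluated at arbitrary affine functions of a vector $\zeta$ with $\sum_l h(\zeta_l)\le\rho$. The convex function $h$ is fixed and satisfies a power-type regularity condition, which holds for boxes, budgets, $p$-norms and the usual $\phi$-divergences.

Semidefinite counterparts of polynomial size and inverse-polynomial error exist in exactly four cases: concave terms; quadratic terms over Euclidean balls; convex terms over $\ell_1$-type regions; and convex quadratic terms over Huber regions. In every other case, some inequalities with at most $N$ terms and parameters need size $\exp(N^{\Omega(1)})$ for error $1/N$, without any complexity assumption. If the library is not concave, not convex and not quadratic, this bound holds for every family of uncertainty regions that contains a convex body of each dimension.

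**Keywords:** robust counterpart, nonconcave uncertainty, support function, S-lemma, semidefinite extension complexity

## 1 Introduction

Robust Optimization requires a constraint to hold for all parameter values in an uncertainty region. The method is practical when this infinite system, the *Robust Counterpart (RC)*, can be replaced by a small convex one; see [2]. Ben-Tal, den Hertog and Vial [4] gave a general construction for constraints that are concave in the parameters. It combines the conjugate of the constraint function with the support function of the region.

For nonconcave constraints they describe several special devices. Two of these allow any affine dependence of the parameters on the primitive uncertainty. The S-lemma handles quadratic constraints over ellipsoids, and vertex enumeration handles convex constraints over polytopes with few vertices. One would like to know whether others exist. Is there an S-lemma for Kullback–Leibler regions, for other $p$-norms, or for some function that is not quadratic?

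In this paper we answer this question for nonnegative sums of functions from a finite Lipschitz library. Tractability means a semidefinite RC of polynomial size and inverse-polynomial error. For the regions $\sum_l h(\zeta_l)\le\rho$, with a mild regularity condition on $h$, Theorem 3 gives the complete list. A nonconcave library can be tractable only if the conjugate $h^*$ is a polynomial of degree at most two on its domain. Besides the two known devices, the list contains one combination of them, for which we derive an exact RC. Theorem 4 treats arbitrary convex regions. It shows that a library has some tractable family of regions, covering all dimensions, if and only if it is concave, convex or quadratic.

Earlier hardness results concern particular pairs of functions and regions. Examples are quadratic functions over boxes [2] and simplices [16], cubic forms over spheres [17], and robust geometric programs over polyhedra [8]. Maximizing a convex quadratic function over a $p$-norm ball is NP-hard for $p>2$ [18] and for $p=4/3$ [1]. Semidefinite lower bounds for the latter problem are in [10].

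Bhattiprolu, Lee and Naor [6] study quadratic forms over general convex sets, but ask for constant-factor approximations. Safe approximations for convex uncertainty are developed in [5]. Classification by libraries comes from valued constraint satisfaction [20, 7]. We know of no earlier classification in which both the constraint functions and the region vary. Our size bounds rest on the theorem of Lee, Raghavendra and Steurer [11].

Section 2 states the results and derives the tractable counterparts. Section 3 analyzes the constraint functions, and Section 4 the regions. The main observation is that the support function of a separable region is itself built from a sum of copies of $h^*$, so the analysis of Section 3 can be applied a second time. Section 5 proves the lower bounds. Known results are collected in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B^d$ for the unit ball of $\mathbb R^d$, $h^*$ for the convex conjugate, and $t_\pm=\max\{\pm t,0\}$. *Quadratic* means polynomial of degree at most two. Exponents $p,q$ satisfy $1/p+1/q=1$. Positive constants $c,C$, and the constants in $O(\cdot)$, may depend on the library and on $h$.

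## 2 Robust Counterpart of a sum of library functions

A *library* $\Gamma$ is a finite set of Lipschitz functions $\phi:D_\phi\to\mathbb R$. Each $D_\phi$ is a convex body, that is, a compact convex set with nonempty interior in some Euclidean space. We call $\Gamma$ concave, convex or quadratic if all its members are. We study

$$
(RC)\qquad \sum_{j=1}^J x_j\,\phi_j(a^j(\zeta))\le x_0\qquad\forall\zeta\in Z .
$$

Here $Z\subset\mathbb R^L$ is compact and convex, $\phi_j\in\Gamma$, and each $a^j:Z\to D_{\phi_j}$ is affine. The variables are $x_0\in\mathbb R$ and $x\in\mathbb R^J_+$. Let $W(x)$ be the maximum of the left-hand side over $Z$. The inequality has *order* $N$ if $L,J\le N$.

**Definition 1** An *$\varepsilon$-counterpart of size $r$* is a set $X$ with

$$
\Big\{(x_0,x)\ \Big|\ W(x)+\varepsilon\sum_jx_j\le x_0\Big\}\subseteq X\subseteq\{(x_0,x)\mid W(x)\le x_0\}
$$

that is the projection of a set defined by linear equations and a linear matrix inequality (LMI) of order $r$.

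Let $\mathcal Z$ be a family of regions. The pair $(\Gamma,\mathcal Z)$ is *tractable* if every inequality of order $N$ has a $1/N$-counterpart of size $N^{O(1)}$. It is *intractable* if there are $c>0$ and, for all large $N$, an inequality of order $N$ such that:

- every $1/N$-counterpart has size at least $\exp(N^c)$;
- unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no circuits of size $N^{O(1)}$ compute $W(x)$ within $\sum_jx_j/N$ for all $x$ with $N$-bit rational entries. □

Block-diagonal LMIs include systems of linear and conic quadratic constraints. Our main family $\mathcal Z_h$ consists of the regions

$$
Z_h(L,\rho)=\Big\{\zeta\in\mathbb R^L\ \Big|\ \sum_{l=1}^Lh(\zeta_l)\le\rho\Big\},\qquad L\ge1,\quad\rho\ge0 .
$$

**Definition 2** Let $h:\mathbb R\to[0,\infty]$ be closed and convex, with $h(0)=0$, bounded sublevel sets, and more than one point in its domain. We call $h$ *admissible* if both $h(t)$ and $h(-t)$ have the following property.

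Suppose $h$ is finite somewhere on $(0,\infty)$. Let $\beta$ be its right derivative at $0$, and let $t_1=\sup\{t\ge0\mid h(t)=\beta t\}$. If $h$ is finite at some point beyond $t_1$, then for some $c,\gamma>0$ and $p\ge1$,

$$
h(t_1+t)=\beta(t_1+t)+ct^p+O(t^{p+\gamma})\qquad(t\downarrow0).\tag{1}
$$

□

Condition (1) holds for $|t|^p$, for semialgebraic $h$, and whenever $h$ is $C^3$ near $0$ with $h''(0)>0$.

Note that $h^*\ge0$, $h^*(0)=0$, and $0$ is interior to $\operatorname{dom}h^*$. Hence $h^*$ is quadratic on its domain exactly when

$$
h^*(s)=\begin{cases}\kappa s^2/2&-\beta_-\le s\le\beta_+\\ \infty&\text{otherwise,}\end{cases}\qquad \kappa\ge0,\quad\beta_\pm\in(0,\infty].\tag{2}
$$

This gives three kinds of regions:

- *Euclidean balls*, when $\beta_+=\beta_-=\infty$;
- *$\ell_1$-type regions*, when $\kappa=0$; these are simplices or possibly asymmetric $\ell_1$-balls;
- *Huber regions* in the remaining cases, where $h$ is quadratic near $0$ and has at least one affine tail.

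**Theorem 3** *Let $\Gamma$ be a library and let $h$ be admissible. The pair $(\Gamma,\mathcal Z_h)$ is tractable if*

1. *$\Gamma$ is concave; or*
2. *$\Gamma$ is quadratic and the regions are Euclidean balls; or*
3. *$\Gamma$ is convex and the regions are of $\ell_1$-type; or*
4. *$\Gamma$ is convex and quadratic and the regions are Huber regions.*

*In all other cases it is intractable.*

**Theorem 4** *Let the library $\Gamma$ be not concave, not convex and not quadratic. If $\mathcal Z$ contains a convex body in $\mathbb R^L$ for every $L$, then $(\Gamma,\mathcal Z)$ is intractable.*

| Library | Euclidean ball | $\ell_1$-type | Huber | Other admissible $h$ |
|---|---|---|---|---|
| concave | yes | yes | yes | yes |
| convex quadratic, not affine | yes | yes | yes | no |
| quadratic, neither convex nor concave | yes | no | no | no |
| convex, not quadratic | no | yes | no | no |
| any other | no | no | no | no |

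*Table 1: Tractability for different choices of the library and the uncertainty region.*

We make three remarks on the scope of these theorems.

1. They concern the worst case over all affine maps $a^j$ and any number of terms. The hidden concavity results of [3] and [4, Section 4.3] use terms aligned with the coordinates of the region, and are not affected.
2. They do not exclude approximations with a fixed error or a constant factor.
3. Our reductions use real constants and existence arguments. This is why the algorithmic statement assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. The size bound is unconditional.

We first prove the positive part.

**Proposition 5** *Cases 1–4 of Theorem 3 are tractable. In cases 2–4 the counterpart can be chosen exact.*

**Proof:** *Case 1.* Interpolate $h$ linearly on the compact interval $\{h\le\rho\}$, using $O(L/\varepsilon)$ nodes between which $h$ varies by at most $\varepsilon\rho/L$. The interpolant defines a region $Z'$ with $(1-\varepsilon)Z\subseteq Z'\subseteq Z$. Approximate each $\phi\in\Gamma$ within $\varepsilon$ by a minimum of $\varepsilon^{-O(1)}$ affine functions.

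The resulting worst-case value $W'$ satisfies $|W'-W|\le C\varepsilon\sum_jx_j$. It is the value of a linear program of polynomial size in which $x$ occurs only in the objective. By linear programming duality, the constraint $W'(x)+C\varepsilon\sum_jx_j\le x_0$ is a $2C\varepsilon$-counterpart of polynomial size. This is a polyhedral version of [4, Theorem 2].

*Case 2* follows from the S-lemma [2].

*Cases 3 and 4.* We may assume $\rho>0$. Let $\mathcal V$ consist of the vectors $e^l/\beta_+$ and $-e^l/\beta_-$, where $e^l$ are the unit vectors and $1/\infty=0$. Conjugating (2) expresses $h$ as an infimal convolution, and gives

$$
Z=\{\sqrt\kappa\,\xi+rw\mid r\ge0,\ |\xi|^2/2+r\le\rho,\ w\in\operatorname{conv}\mathcal V\}.
$$

Let $f(\zeta,x)$ be the left-hand side of (RC). It is convex in $\zeta$, so only $w\in\mathcal V$ need be considered. In case 3 this leaves the linear inequalities $f(\rho w,x)\le x_0$.

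In case 4, apply Lemma A.1 to the homogenization of $|\xi|^2/2\le\rho-r$ and the linear form $r$. It shows that (RC) holds if and only if, for every $w\in\mathcal V$, there are $\lambda,k_0,k_1\ge0$ and $k\in\mathbb R^L$ such that

$$
\begin{cases}
x_0-f(\sqrt\kappa\,\xi+rw,x)-\lambda\big(\rho-r-\tfrac12|\xi|^2\big)-r\big(k_0+k^T\xi+k_1(\rho-r)\big)\ge0\quad\forall(\xi,r)\in\mathbb R^{L+1}\\
2k_0k_1\ge|k|^2.
\end{cases}
$$

The first line says that a quadratic polynomial, whose coefficients are linear in the variables, is nonnegative everywhere. This is an LMI of order $L+2$. □

## 3 Reducing constraint functions to polynomials

From now on, $n\ge2$ and $0<\varepsilon<1$. A quantity is *moderate* if it is bounded by a fixed polynomial in $n/\varepsilon$. We choose parameters one after another, each polynomially bounded in the earlier ones. "Large" parameters are always moderate, and "small" ones have moderate reciprocals.

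A *$\Gamma$-sum* is a constant plus a function $\sum_jx_j\phi_j(a^j(\zeta))$ with $x\ge0$. It is moderate if the constant, the weights and the number of terms are moderate. Let $\Delta(y)$ be the distance from $y\in\mathbb R^n$ to $\{-1,1\}^n$.

**Definition 6** An *$\varepsilon$-selector* on a set $Y$ is a function $g:Y\to\mathbb R$ together with an affine map $y:Y\to\mathbb R^n$, such that

- (S1) $g(\zeta)\le\varepsilon-\Delta(y(\zeta))^2$ for all $\zeta\in Y$;
- (S2) each $\sigma\in\{-1,1\}^n$ has a *witness* $\zeta^\sigma\in Y$ with $g(\zeta^\sigma)\ge-\varepsilon$ and $|y(\zeta^\sigma)-\sigma|\le\varepsilon$.

A family $\mathcal Z$ *has selectors* of a given kind if, for all $n$ and $\varepsilon$, some $Z\in\mathcal Z$ has an $\varepsilon$-selector with $g$ of that kind. In suitable affine coordinates, the dimension and radius of $Z$ and all data of $g$ and $y$ must be moderate. □

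Since $\varepsilon$ is arbitrary, it suffices to construct $O(\varepsilon)$-selectors. We repeatedly use two facts, valid when $g$ and $y$ have moderate bounds and Lipschitz constants near $Y$.

- **(F1)** A small uniform change of $g$, or a small Hausdorff change of $Y$, turns an $\varepsilon$-selector into a $2\varepsilon$-selector. A selector on a linear image of $Z$ pulls back to $Z$.
- **(F2)** Suppose (S2) holds, $\pi\ge0$ vanishes at the witnesses, and (S1) holds wherever $\pi\le\delta$, with $1/\delta$ moderate. Then $g-K\pi$ is an $\varepsilon$-selector for large $K$.

The next lemma extracts monomials by smoothing and rescaling. Similar arguments appear in [12] and [15]. Here the weights must stay nonnegative.

**Lemma 7** *Let $\Gamma$ be not concave. On a ball of moderate dimension and radius, the following polynomials with moderate coefficients can be approximated, within any small error, by moderate $\Gamma$-sums:*

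*(a) all convex quadratic polynomials;*

*(b) all quadratic polynomials, if $\Gamma$ is not convex;*

*(c) $p_3(v)+\Lambda|v|^2$, if $\Gamma$ is not quadratic. Here $p_3$ is any given polynomial of degree at most three, and $\Lambda\ge0$ is a suitable moderate number depending on $p_3$ and the error.*

**Proof:** Take $\phi\in\Gamma$, a segment $\{b+se\}$ in the interior of $D_\phi$, and a smooth probability density $\chi$ supported on its parameter interval. The function

$$
\psi(t)=\int\phi\big(b+(t+s)e\big)\chi(s)\,ds
$$

is smooth near $0$. Since $\phi$ is Lipschitz, $\psi$ is within $O(1/M)$ of a convex combination of $M$ translates, uniformly near $0$. The function $\psi(-t)$ has the same form.

If all these functions satisfied $\psi''(0)\le0$, every $\phi$ would be concave along lines, hence concave. So some $\psi''(0)$ is positive, and also some $\psi'(0)$ is nonzero. By reflecting, symmetrizing, scaling and adding constants we obtain

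$$
\psi_1(t)=t+O(t^2),\qquad\psi_2(t)=t^2+O(t^4).
$$

For an affine function $\ell$ and small $\tau$, the functions $\tau^{-1}\psi_1(\tau\ell)$ and $\tau^{-2}\psi_2(\tau\ell)$ approximate $\ell$ and $\ell^2$. Choosing $M$ after $\tau$ proves (a). If $\Gamma$ is not convex we likewise obtain $-t^2+O(t^4)$, which proves (b).

If $\psi'''(0)$ always vanished, every $\phi$ would be quadratic along lines, hence quadratic. So in (c) we have a function $\psi_3(t)=c_1t+c_2t^2+t^3+O(t^4)$, and

$$
\tau^{-3}\psi_3(\tau\ell)=c_1\tau^{-2}\ell+c_2\tau^{-1}\ell^2+\ell^3+O(\tau\ell^4).
$$

Every cubic monomial is a sum of four cubes of linear forms, because

$$
24xyz=(x+y+z)^3+(x-y-z)^3+(y-x-z)^3+(z-x-y)^3 .
$$

We can therefore approximate $p_3+p_2$ for some quadratic $p_2$ with moderate coefficients. For large $\Lambda$ the polynomial $\Lambda|v|^2-p_2$ is convex, and we add it using (a). □

The following cubic form is a variant of the one used by Nesterov [17].

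**Lemma 8** *Let $d=n(n+1)/2$. The ball $\mathbb B^d$ has a $0$-selector $(g_0,y)$ with witnesses on the unit sphere. Here $g_0$ is a cubic polynomial with moderate coefficients, and $y$ is linear with norm $\sqrt{3n/2}$.*

**Proof:** Write $v=(\xi,z)$ with $\xi\in\mathbb R^n$ and $z=(z_{ij})_{i<j}$. Put

$$
p_3(v)=\sum_{i<j}z_{ij}\xi_i\xi_j,\qquad y=\sqrt{3n/2}\,\xi,\qquad \mu=\sqrt{\tfrac2{27}\big(1-\tfrac1n\big)} .
$$

Let $u=|\xi|^2$ and $D=\sum_i(\xi_i^2-u/n)^2$. On $\mathbb B^d$ we have $D\le1$, and Cauchy–Schwarz gives

$$
p_3^2\le\tfrac12(1-u)\big((1-\tfrac1n)u^2-D\big).
$$

Since $\frac4{27}-(1-u)u^2=(u-\frac23)^2(u+\frac13)$, it follows that

$$
\mu^2-p_3^2\ge\tfrac1{12}\big(u-\tfrac23\big)^2+\tfrac12(1-u)D\ge c\Big(\big(u-\tfrac23\big)^2+D\Big)\ge\frac{4c}{9n^2}\sum_i(y_i^2-1)^2 .
$$

For the middle inequality, distinguish $u\le5/6$ and $u>5/6$.

Thus $|p_3|\le\mu<1/2$, so $\mu-p_3\ge\mu^2-p_3^2$. Also $\sum_i(y_i^2-1)^2\ge\Delta(y)^2$. Hence $g_0=Cn^2(p_3-\mu)$ satisfies (S1). For a witness, take $y=\sigma$ and $z_{ij}$ a positive multiple of $\sigma_i\sigma_j$ with $|z|^2=1/3$. Then $p_3=\mu$. □

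**Corollary 9** *Let $\Gamma$ be neither concave nor quadratic. There is a moderate $\Gamma$-sum, defined on $2\mathbb B^d$, that forms with $y$ an $\varepsilon$-selector on $\mathbb B^d$ whose witnesses lie on the unit sphere.*

**Proof:** For every $\Lambda\ge0$, the polynomial $g_0+\Lambda(|v|^2-1)$ is a $0$-selector with the same witnesses. Apply Lemma 7(c). □

## 4 Constructing selectors on uncertainty regions

We distinguish regions with flat faces, curved separable regions, and arbitrary regions. Replacing $h(t)$ by $h(-t)$ only reflects the regions, and we do so freely.

### 4.1 Regions with flat faces

**Lemma 10** *Let $h$ be admissible.*

*(a) If $0<t_1<\infty$ on one side of the origin, then $\mathcal Z_h$ has convex quadratic selectors.*

*(b) If the regions are of $\ell_1$-type or Huber regions, then $\mathcal Z_h$ has quadratic selectors.*

**Proof:** We use the inequality $|y|^2-n\le-\Delta(y)^2$ on $[-1,1]^n$.

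(a) If $\beta=0$, then $Z_h(n,0)$ is a cube, and we map it onto $[-1,1]^n$. Otherwise let $e(t)=h(t)-\beta t$. By admissibility, $e(t)\ge c\min\{1,\operatorname{dist}(t,[0,t_1])^p\}$ for some $p\ge1$. On $Z_h(2n,n\beta t_1)$ put

$$
y_i=\frac{\zeta_{2i-1}-\zeta_{2i}}{t_1},\qquad\pi(\zeta)=n\beta t_1-\beta\sum_l\zeta_l\ \ge\ \sum_le(\zeta_l).
$$

If $\pi$ is small, then $y$ is close to the cube. The pairs $(t_1,0)$ and $(0,t_1)$ give witnesses with $\pi=0$. By (F2), the convex function $|y|^2-n-K\pi$ is a selector.

(b) Assume $\beta_+<\infty$, and put $t_0=\kappa\beta_+$ and $e(t)=h(t)-\beta_+t+\kappa\beta_+^2/2$. By (2), $e$ vanishes on $[t_0,\infty)$, and $e(t)\ge c\min\{1,(t_0-t)^2\}$ for $t<t_0$. Take $L=2n$ and $\rho=n(h(t_0)+h(t_0+1))$, and put

$$
y_i=\zeta_{2i-1}-\zeta_{2i},\qquad r_i=\zeta_{2i-1}+\zeta_{2i}-2t_0-1,\qquad\pi=\sum_ir_i^2 .
$$

On the region, $\sum_le(\zeta_l)\le-\beta_+\sum_ir_i$. If $\pi$ is small, no $\zeta_l$ is much below $t_0$, so $y$ is close to the cube. The pairs $(t_0+1,t_0)$ and $(t_0,t_0+1)$ give witnesses. Apply (F2) again. □

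### 4.2 Curved separable regions

We now apply Corollary 9 to a conjugate function. Let $G\ge0$ be convex, and let $I$ be a compact interval in the interior of $\operatorname{dom}G$ on which $G$ is not quadratic. Use the library $\{G|_I\}$, round the weights to multiples of a small $\lambda\le1$, and repeat terms. We obtain

$$
P_0(v)=\sum_{j=1}^JG(\ell_j(v)),\qquad\ell_j(v)=b_j+(\alpha^j)^Tv,\qquad\ell_j(2\mathbb B^d)\subseteq I,\tag{3}
$$

such that $(c_0+\lambda P_0,y)$ is an $\varepsilon$-selector on the unit sphere. Fix a large $R$ exceeding $d,J,1/\lambda,|c_0|$ and $n/\varepsilon$.

We will make $P_0$ appear as a small perturbation of a rotation-invariant support function. In the next lemma, $u$ is the Lagrange multiplier of the budget constraint.

**Lemma 11** *Let $\nu>0$ and the functions $F(t,u)$ and $u(t)$ be independent of $n$ and $\varepsilon$. Suppose $u(\cdot)$ is Lipschitz near $1$, put $u_0=u(1)$, and assume that for some $c,k>0$,*

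$$
F(1,u)\ge c\min\{1,|u-u_0|^k\},\qquad F(t,u(t))\le-c\min\{1,|t-1|^k\}\quad(t\ge0).\tag{4}
$$

*Let $2\le T\le K$, and let $\mathcal U$ be an interval containing $u([0,T])$. Let $P(v,u)\in[0,\infty]$ satisfy $P(v,u(|v|))\le K$ for $|v|\le T$, and*

$$
|P(v,u)-P_0(v/|v|)|\le K\big(\big||v|-1\big|+|u-u_0|\big)\tag{5}
$$

*whenever the right-hand side is at most $1$.*

*There is a constant $C$ with the following property. Let $0<\eta\le(RK)^{-C}$. Let $Y$ be compact, $m$ affine, and $V$ linear with $VY\subseteq T\mathbb B^d$. Suppose that for $|v|\le T$,*

$$
\Big|\max_{\zeta\in Y}\{m(\zeta)+\nu v^TV\zeta\}-\frac\nu2|v|^2-\inf_{u\in\mathcal U}\{F(|v|,u)+\eta P(v,u)\}\Big|\le\eta^2.\tag{6}
$$

*Then the convex quadratic function $Q(\zeta)=c_0+\frac\lambda\eta\big(m(\zeta)+\frac\nu2|V\zeta|^2\big)$ and the map $y\circ V$ form a $3\varepsilon$-selector on $Y$.*

**Proof:** Let $\Phi(v)=\eta^{-1}\big(\max_Y\{m+\nu v^TV\zeta\}-\frac\nu2|v|^2\big)$. By (6), $\Phi$ is within $\eta$ of $\inf_u\{F/\eta+P\}$. Let $r$ be a sufficiently high fixed power of $1/(RK)$. Take $C$ so large that $\eta\le r$ and $cr^k/\eta\ge K+1+1/r$.

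Let $|v|=1$. If $|u-u_0|\le r$, then $F/\eta+P\ge P_0(v)-Kr$. Otherwise $F/\eta\ge K\ge P_0(v)$. Hence $\Phi(v)\ge P_0(v)-2Kr$.

For $|v|\le T$, substituting $u=u(|v|)$ gives

$$
\Phi(v)\le\begin{cases}P_0(v/|v|)+O(Kr)&\text{if }\big||v|-1\big|\le r\\-1/r&\text{otherwise.}\end{cases}
$$

On $T\mathbb B^d$, the function $\Delta(y(v))^2$ and its Lipschitz constant are $O(nT^2)$. So $(c_0+\lambda\Phi,y)$ is a $2\varepsilon$-selector on $T\mathbb B^d$, with the original witnesses $v^\sigma$.

Completing the square, as in Toland duality [21], gives

$$
c_0+\lambda\Phi(v)=\max_{\zeta\in Y}\Big\{Q(\zeta)-\frac{\lambda\nu}{2\eta}|v-V\zeta|^2\Big\}.
$$

In particular $Q(\zeta)\le c_0+\lambda\Phi(V\zeta)$, which proves (S1). Let $\zeta^\sigma$ attain the maximum at $v=v^\sigma$. Then $Q(\zeta^\sigma)\ge-2\varepsilon$. Since $Q\le2\varepsilon$, we also have $|v^\sigma-V\zeta^\sigma|^2\le8\varepsilon\eta/(\lambda\nu)$. For large $C$ this proves (S2). □

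**Proposition 12** *Let $h$ be admissible, and let $h^*$ be not quadratic on its domain. Then $\mathcal Z_h$ has convex quadratic selectors.*

**Proof:** By Lemma 10(a), we may assume that on each side of the origin $h$ is infinite, or linear throughout, or satisfies (1) with $t_1=0$. In the last case $p>1$. At least one side is of this last type, since otherwise (2) holds with $\kappa=0$.

**Case 1: some side has slope $\beta=0$.** Such a side is of the last type, because the sublevel sets are bounded. Among these sides choose one with the largest $p$, and make it the right side. Then

$$
\tilde h(t):=\lim_{\tau\downarrow0}\tau^{-p}h(\tau t)=c_+t_+^p+c_-t_-^p,\qquad0<c_+<\infty,\quad0<c_-\le\infty,
$$

with $\infty\cdot0=0$. If $\tilde h$ is a multiple of $t^2$, put $\bar h=h$. Otherwise put $\bar h=\tilde h$. In both situations $G=\bar h^*$ is not quadratic on its domain. In the second, $G$ is finite and is a combination of $s_+^q$ and $s_-^q$.

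*A selector on a model region.* Choose $C_1$ with $|t|\le C_1(1+\bar h(t))$. A locally quadratic function is quadratic, so we can choose $I$ in (3) of length at most $2/C_1$. Then $|\alpha^j|\le1/(2C_1)$. For $\eta\le1/J$ define

$$
Y=\Big\{(\xi,z)\in\mathbb R^d\times\mathbb R^J\ \Big|\ \frac{|\xi|^p}p+\eta\sum_j\bar h(z_j)\le\frac1p\Big\},
$$

$$
V(\xi,z)=\xi+\eta\sum_jz_j\alpha^j,\qquad m(\xi,z)=\eta\sum_jb_jz_j-\tfrac12 .
$$

On $Y$ we have $|\xi|\le1$ and $\eta\sum_j|z_j|\le2C_1$, so $VY\subseteq2\mathbb B^d$. We compute the support function of $Y$ by Lagrange duality, as in [4, Lemma 9]. This gives (6), with no error, for $\nu=1$, $T=2$, $\mathcal U=(0,\infty)$ and

$$
F(t,u)=\frac up+\frac{u^{1-q}t^q}q-\frac{t^2+1}2,\qquad P(v,u)=u\sum_jG\Big(\frac{\ell_j(v)}u\Big).
$$

If $\bar h=h$, choose $u_1\in(0,1)$ so that $I/u_1$ lies in the interior of $\operatorname{dom}G$. Otherwise take $u_1=1/4$. Put $u(t)=\max\{t,u_1\}$.

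The convex function $F(1,\cdot)$ has its minimum $0$ at $u_0=1$, with positive second derivative. For $t\ge u_1$ we have $F(t,u(t))=-(t-1)^2/2$. For $t<u_1$ we have $F(t,u_1)\le-(1-u_1)^2/2$ in the first situation, where $q=2$, and $F(t,u_1)\le u_1-\frac12<0$ in the second. So (4) holds.

For $|v|\le2$ and $u\in[u_1,2]$, the numbers $\ell_j(v)/u$ stay in a compact subset of the interior of $\operatorname{dom}G$. So the conditions on $P$ hold with $K=O(J)$. For small $\eta$, Lemma 11 gives a convex quadratic selector on $Y$.

*Approximating the model region.* By (F1), it remains to approximate $Y$ by linear images of members of $\mathcal Z_h$. Suppose $|\xi|^p/p$ is replaced in the definition of $Y$ by a convex function that vanishes at $0$ and differs from it by at most a small $\delta$ on $2\mathbb B^d$. Then each of the two regions contains the other shrunk by a factor $1+p\delta$. Their radii are moderate, so they are close in Hausdorff distance.

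If $\bar h=h$, take $Z_h(dM+J,1/(2\eta))$. Keep $J$ coordinates as $z$, and put $\xi_i=\sqrt{2c_+\eta/M}\sum_{l=1}^M\zeta_{il}$. By convexity, the image is $Y$ with $|\xi|^2/2$ replaced by

$$
\eta M\sum_ih\Big(\frac{\xi_i}{\sqrt{2c_+\eta M}}\Big)=\frac{|\xi|^2}2+O\big((\eta M)^{-\gamma/2}\big)\qquad(|\xi|\le2).
$$

A large $M$ suffices.

If $\bar h=\tilde h$, Lemma A.5 and homogeneity give moderately many vectors $a^1,\dots,a^M$ of moderate norm such that $\sum_lG((a^l)^Tv)$ is within a factor $1\pm\delta$ of $\eta^{q-1}|v|^q/q$. Taking conjugates,

$$
\min\Big\{\eta\sum_l\tilde h(\zeta_l)\ \Big|\ \sum_l\zeta_la^l=\xi\Big\}=(1+O(\delta))\frac{|\xi|^p}p .
$$

So $Y$ is close to a linear image of $Z_{\tilde h}(L,\rho)$, where $L=M+J$ and $\rho=1/(p\eta)$.

Finally, $\tau^{-1}Z_h(L,\tau^p\rho)$ is close to $Z_{\tilde h}(L,\rho)$ for small $\tau$. Indeed, on each side where $\tilde h$ is finite, (1) gives $\tau^{-p}h(\tau t)=\tilde h(t)+O(\tau^\gamma|t|^{p+\gamma})$, and the shrinking argument applies. If $c_-=\infty$, then $h(-t)\ge ct^{p'}$ near $0$ for some $p'<p$. The negative rescaled coordinates are then $O((\rho\tau^{p-p'})^{1/p'})$ in absolute value, and can be set to zero.

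**Case 2: $h(t)\ge c|t|$ for all $t$.** This is the only remaining case. Arrange that $e(t):=h(t)-\beta t=c_+t^p+O(t^{p+\gamma})$ as $t\downarrow0$, where $\beta>0$. Use (3) with $G(s)=s_+^q/q$ and $I=[-1,1]$.

*The support function near a face.* Let $M\le L$ be moderate integers. On $Y=Z_h(L,\beta\tau M)$ put

$$
\xi=\zeta/\tau,\qquad m_0(\zeta)=\frac{\beta\tau^{1-p}}{pc_+}\Big(\sum_l\xi_l-M\Big).
$$

Then $\sum_l|\xi_l|\le CM$. Moreover,

$$
m_0\le-\frac1{pc_+\tau^p}\sum_le(\tau\xi_l),\tag{7}
$$

with equality when the budget is tight. We claim that, uniformly for moderate $z\in\mathbb R^L$, and with any prescribed small error if $\tau$ is small,

$$
\max_Y\frac{m_0+z^T\xi}M\approx\max_{\xi\ge0,\ \sum\xi_l=M}\frac1M\sum_l\Big(z_l\xi_l-\frac{\xi_l^p}p\Big)=\min_u\Big\{u+\frac1M\sum_lG(z_l-u)\Big\}.\tag{8}
$$

The equality is Lagrange duality. For the lower estimate, shrink a point of the simplex until the budget is tight. It moves by a moderate multiple of $\tau^{p-1}$, and (7) holds with equality.

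For the upper estimate, the lower estimate shows that $-m_0$ is moderate at a maximizer, independently of $\tau$. Now use the definition of $m_0$, inequality (7), and $e(t)\ge\beta|t|$ for $t<0$. They show that $M-\sum_l\xi_l$ and all negative parts $(\xi_l)_-$ are at most moderate multiples of $\tau^{p-1}$. So $\xi$ is close to the simplex, and (7) finishes the estimate. Note also that the minimizing $u$ in (8) lies in $[\min_lz_l-1,\max_lz_l]$.

*The rotation-invariant part.* Let $\omega$ be a standard Gaussian variable, and put

$$
b(t,u)=u+\mathbb E\,G(t\omega-u),\qquad S(t)=\min_ub(t,u).
$$

For $t>0$, the function $b$ is real-analytic, coercive in $u$, and has $\partial_u^2b>0$. So the minimizer $\mu(t)$ and the value $S(t)$ are analytic there. The function $S$ is finite and convex on $\mathbb R$, and $S(t)>S(0)$ for $t>0$ by Jensen's inequality.

Substituting $u=t^{3/2}$ gives $\mu(t)\le S(t)\le C+t^{3/2}$. The optimality condition $\mathbb E(t\omega-\mu(t))_+^{q-1}=1$ gives $\mu(t)\ge-C$.

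Hence, for all sufficiently small constants $\nu_0>0$, the maximum of $S(t)-\nu_0t^2/2$ over $t\ge0$ is attained, and not at $0$. This maximum is convex in $\nu_0$. Choose $\nu_0$ where it is differentiable. The maximizer $t_0>0$ is then unique, and by analyticity the maximum has finite order. Therefore (4) holds for

$$
\nu=\nu_0t_0^2,\qquad S_0=S(t_0)-\frac\nu2,\qquad F(t,u)=b(t_0t,u)-\frac\nu2t^2-S_0,\qquad u(t)=\mu(t_0t).
$$

*Assembling the selector.* Put $P(v,u)=\sum_jG(\ell_j(v)+u_0-u)$ and $\mathcal U=[-R^3,R^3]$. Let $T$ be a sufficiently large constant multiple of $R$. The conditions on $P$ hold with $K$ a fixed power of $R$. Choose $\eta$ as in Lemma 11, with $1/\eta$ an integer bounded by a fixed power of $R$.

Lemma A.5 gives vectors $\theta^1,\dots,\theta^M$ of norm at most $R$ such that

$$
\Big|\frac1M\sum_lG\big(t_0(\theta^l)^Tv-u\big)-\mathbb E\,G(t_0|v|\omega-u)\Big|\le\frac{\eta^2}2\qquad(|v|\le T,\ u\in\mathcal U).
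$$

By repeating the vectors we may assume that $\eta M$ is an integer. In (8), take $L=M+\eta MJ$. Let $z$ consist of the $M$ numbers $t_0(\theta^l)^Tv$ and $\eta M$ copies of each number $u_0+\ell_j(v)$. Define $m$ and $V$ by

$$
\frac{m_0+z^T\xi}M-S_0=m(\zeta)+\nu v^TV\zeta .
$$

Since $\sum_l|\xi_l|\le CM$, we have $VY\subseteq T\mathbb B^d$. Since $z_l=O(R^2)$, the minimizing $u$ in (8) lies in $\mathcal U$. Choose $\tau$ last, so that the error in (8) is at most $\eta^2/2$. Then (6) holds, and Lemma 11 applies. □

### 4.3 Arbitrary convex regions

**Proposition 13** *If $\mathcal Z$ contains a convex body in $\mathbb R^L$ for every $L$, then it has selectors that are polynomials of degree at most three.*

**Proof:** Let $d$ and $(g_0,y)$ be as in Lemma 8. Take $\delta$ small, then $L$ large, and let $Z\subset\mathbb R^L$ be a body in $\mathcal Z$. Move its barycenter to $0$, so that $-Z\subseteq LZ$. By John's theorem applied to $Z\cap(-Z)$, we can choose coordinates with $\mathbb B^L\subseteq Z\subseteq L^2\mathbb B^L$.

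Lemma A.4 gives a subspace $E$ and a linear map $V:E\to\mathbb R^d$ with

$$
\mathbb B^d\subseteq V(Z\cap E)\subseteq(1+\delta)\mathbb B^d .
$$

In particular $\|V\|\le2$. Let $\Pi$ be the orthogonal projection onto $E$, and put $\pi(\zeta)=|\zeta-\Pi\zeta|^2$.

If $\zeta\in Z$ and $\pi(\zeta)\le\delta^2$, then $\Pi\zeta\in(1+\delta)(Z\cap E)$, so $|V\Pi\zeta|\le(1+\delta)^2$. At such points $g_0(V\Pi\zeta)$ and $y(V\Pi\zeta)$ satisfy (S1). Witnesses exist in $Z\cap E$. Now apply (F2). □

## 5 Complexity results

**Theorem 14** *Let $\Gamma$ be not concave. If $\mathcal Z$ has selectors that are $\Gamma$-sums, then $(\Gamma,\mathcal Z)$ is intractable.*

**Proof:** For $w\in[0,1]^{\binom n2}$ put

$$
\operatorname{cut}_w(y)=\tfrac14\sum_{i<j}w_{ij}(y_i-y_j)^2,\qquad\operatorname{mc}(w)=\max_{\sigma\in\{-1,1\}^n}\operatorname{cut}_w(\sigma).
$$

If $|y-\sigma|=r$, then $|\operatorname{cut}_w(y)-\operatorname{cut}_w(\sigma)|\le n^2(r+r^2)$. Let $K=n^2+100n^4$, so that $n^2(r+r^2)-Kr^2\le1/400$ for all $r$.

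Take an $\varepsilon$-selector $(g,y)$ on $Z$ with $\varepsilon=1/(1000K)$. By Lemma 7(a), there are moderate $\Gamma$-sums $g_{ij}$ within $1/(1000n^2)$ of $(y_i-y_j)^2/4$ on $Z$. For $f_w=Kg+\sum_{i<j}w_{ij}g_{ij}$, properties (S1) and (S2) give

$$
\max_Zf_w\le\operatorname{mc}(w)+\tfrac1{100},\qquad f_w(\zeta^\sigma)\ge\operatorname{cut}_w(\sigma)-\tfrac1{100}.\tag{9}
$$

The region and the terms of $f_w$ do not depend on $w$. So the requirements $f_w\le t$ all come from one inequality (RC), with $(x_0,x)$ affine in $(t,w)$. Choose $N_n=n^{O(1)}$ so that this inequality has order $N_n$, and $\sum_jx_j/N_n\le1/20$ for all $w$. Let $N\ge N_n$.

By (9), computing $W(x)$ within $\sum_jx_j/N$ determines the maximum cut of any graph with at most $n$ vertices. The affine map $w\mapsto(x_0,x)$ can be rounded to $O(\log N)$ bits and built into a circuit. This gives the reduction needed for the circuit statement.

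Now let $n=m^{10}$ with $m$ large and odd, and let $X$ be a $1/N$-counterpart of size $r$. Let $X'$ be the set of $w\in[0,1]^{\binom n2}$ for which $X$ contains the point representing $f_w\le m^2/4-3/16$. It has an LMI representation of order at most $r+n^2$.

For an $m$-element set $S$, let $w^S$ be the incidence vector of the clique on $S$. Since $m$ is odd,

$$
\operatorname{cut}_{w^S}(\sigma)=\tfrac14\Big(m^2-\Big(\sum_{i\in S}\sigma_i\Big)^2\Big)\le\tfrac14(m^2-1).
$$

As $\frac1{100}+\frac1{20}<\frac1{16}$, the first inequality in (9) gives $w^S\in X'$. The second shows that $\operatorname{cut}_w(\sigma)\le m^2/4-1/8$ is valid on $X'$ for every $\sigma$.

The slack of this valid inequality at $w^S$ is $\frac14\big((\sum_{i\in S}\sigma_i)^2-\frac12\big)$. Lemmas A.2 and A.3 therefore give $r+n^2+1\ge2^m$.

For a given large $N$, use the largest odd $m$ with $N_{m^{10}}\le N$. Then $m\ge N^c$, and both parts of Definition 1 follow. □

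**Proof of Theorem 3:** Proposition 5 covers the four tractable cases. Let $\Gamma$ be not concave. We obtain selectors that are $\Gamma$-sums in each of the following situations.

- If $h^*$ is not quadratic on its domain, use Proposition 12, Lemma 7(a) and (F1).
- If the regions are of $\ell_1$-type or Huber regions and $\Gamma$ is not convex, use Lemmas 10(b) and 7(b) and (F1).
- If the regions are Euclidean balls or Huber regions and $\Gamma$ is not quadratic, use Corollary 9. Indeed, $h(t)=t^2/(2\kappa)$ near $0$, so $Z_h(d,\rho)$ is a ball for a sufficiently small constant $\rho>0$.

Theorem 14 gives intractability in these situations. The remaining ones are exactly cases 2–4. □

**Proof of Theorem 4:** By parts (b) and (c) of Lemma 7, $\Gamma$-sums approximate all polynomials of degree at most three. Apply Proposition 13, (F1) and Theorem 14. □

We close with two applications.

**Example 15 Norms and budgets.** For $h(t)=|t|^p$ with $1<p<\infty$, the conjugate is quadratic only if $p=2$. The conjugates of $0$, $|t|$ and $t^2$, each restricted to $[-1,1]$, are not quadratic. So concavity of the library is necessary and sufficient for $p$-norm balls with $p\notin\{1,2\}$, for boxes, for budgeted regions, and for intersections of a ball and a box. □

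**Example 16 $\phi$-divergence regions.** Let $\zeta_l=Lp_l-1$ for a probability vector $(p_l)$. Let $h$ be admissible, infinite below $-1$, and $C^3$ near $0$ with $h''(0)>0$. This includes the Kullback–Leibler, Burg, Hellinger and $\chi^2$ divergences. The conjugate has positive curvature at $0$ and bounded slope on $(-\infty,0]$, so it is not quadratic. Every nonconcave library is therefore intractable.

This remains true with the normalization $\sum_l\zeta_l=0$. Append $M$ coordinates equal to $-\sum_l\zeta_l/M$. They use only $O((\sum_l\zeta_l)^2/M)$ of the budget. Hence projections of normalized regions approximate the regions used in Case 1 of Proposition 12, and (F1) applies. □

## A Known results

**Lemma A.1** (Sturm and Zhang [19], in homogeneous form) *Let $\mathcal K=\{(z_0,\bar z)\mid z_0\ge|\bar z|\}$, and let the linear form $\ell$ be positive somewhere on $\mathcal K$. A quadratic form $Q$ is nonnegative on $\mathcal K\cap\{\ell\ge0\}$ if and only if*

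$$
Q(z)-\lambda(z_0^2-|\bar z|^2)-\ell(z)k(z)
$$

*is positive semidefinite for some $\lambda\ge0$ and some linear form $k$ that is nonnegative on $\mathcal K$.* □

The *psd rank* of a nonnegative matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(A_iB_j)$ with positive semidefinite matrices of order $r$.

**Lemma A.2** (see [9]) *Let $X$ be the projection of a set defined by linear equations and an LMI of order $r$. If $w^i\in X$ and the affine functions $\ell_j$ are nonnegative on $X$, then $(\ell_j(w^i))$ has psd rank at most $r+1$.* □

**Lemma A.3** *For large odd $m$ and $n=m^{10}$, the matrix with entries $(\sum_{i\in S}\sigma_i)^2-\frac12$, indexed by $m$-element sets $S\subseteq\{1,\dots,n\}$ and $\sigma\in\{-1,1\}^n$, has psd rank at least $2^m$.*

**Proof:** A *pseudo-density of degree $m$* on $\{-1,1\}^m$ is a function $D$ with $\mathbb ED=1$ and $\mathbb E[Dg^2]\ge0$ whenever $\deg g\le m/2$.

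Let $f:\{-1,1\}^m\to[0,1]$ and $0<\delta\le1$, and suppose $\mathbb E[Df]<-\delta$. By [11, Theorem 3.8], for $n\ge2m$ the matrix $(f(\sigma_S))$ has psd rank at least

$$
\Big(\frac{c\,\delta n}{m^3\|D\|_\infty\log n}\Big)^{m/4}\Big(\frac\delta{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Ef}.
$$

For odd $m$, [11, Theorem 5.3] gives such a $D$, due to Grigoriev, with $\mathbb E[D(\sum_i\sigma_i)^2]=0$ and $\|D\|_\infty\le m^{3/2}$. Take $f=m^{-2}\big((\sum_i\sigma_i)^2-\frac12\big)$ and $\delta=1/(3m^2)$. □

**Lemma A.4** *Let $Z\subset\mathbb R^L$ be a convex body with barycenter $0$. Let $0<\delta<1$ and $L\ge Cd/\delta^3$, where $C$ is an absolute constant. There are a subspace $E$ and a linear map $V:E\to\mathbb R^d$ with $\mathbb B^d\subseteq V(Z\cap E)\subseteq(1+\delta)\mathbb B^d$.*

**Proof:** Milman's quotient-of-subspace theorem holds for nonsymmetric bodies with barycenter $0$, by Milman and Pajor [13]. It gives a subspace $E$ and a linear image $Z'$ of $Z\cap E$ with $\mathbb B^k\subseteq Z'\subseteq C_0\mathbb B^k$, where $k\ge L/2$ and $C_0$ is absolute.

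On the unit sphere, the support function of $Z'$ is $C_0$-Lipschitz and at least $1$. By the Dvoretzky–Milman theorem for Lipschitz functions [14, Chapter 2], it is within $\delta/4$ of its median on the unit sphere of some subspace of dimension at least $c\delta^2k/\log(2/\delta)$. Project $Z'$ onto a $d$-dimensional part of that subspace and rescale. □

**Lemma A.5** *Fix $G(s)=c_+s_+^q+c_-s_-^q$, with $q>1$ and finite $c_\pm\ge0$, and fix $k\ge1$. For all sufficiently large $R$ and all $d\le R$, there are $M=R^{O(k)}$ vectors $\theta^l\in R\mathbb B^d$ such that*

$$
\Big|\frac1M\sum_lG\big((\theta^l)^Tv-u\big)-\mathbb E\,G(|v|\omega-u)\Big|\le R^{-k}\qquad(|v|,|u|\le R^k),
$$

*where $\omega$ is a standard Gaussian variable.*

**Proof:** Sample standard Gaussian vectors, replacing those of norm above $R$ by $0$. This event has probability at most $e^{-R^2/8}$. By Cauchy–Schwarz, the replacement changes the expectation by at most $R^{O(k)}e^{-R^2/16}$. The summands are now bounded and Lipschitz in $(v,u)$, with constants $R^{O(k)}$. Apply Hoeffding's inequality and a union bound over a net of $R^{O(kd)}$ points. □

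## References

[1] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

[2] A. Ben-Tal, L. El Ghaoui, A. Nemirovski. *Robust Optimization.* Princeton University Press, 2009.

[3] A. Ben-Tal, D. den Hertog, M. Laurent. Hidden convexity in partially separable optimization. CentER Discussion Paper 2011-070, 2011.

[4] A. Ben-Tal, D. den Hertog, J.-Ph. Vial. Deriving robust counterparts of nonlinear uncertain inequalities. CentER Discussion Paper 2012-053, 2012.

[5] D. Bertsimas, D. den Hertog, J. Pauphilet, J. Zhen. Robust convex optimization: a new perspective that unifies and extends. *Mathematical Programming* 200, 877–918, 2023.

[6] V. Bhattiprolu, E. Lee, A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*, 2021.

[7] M. Bodirsky, M. Mamino, C. Viola. Piecewise linear valued CSPs solvable by linear programming relaxation. arXiv:1912.09298.

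[8] A. Chassein, M. Goerigk. On the complexity of robust geometric programming with polyhedral uncertainty. *Operations Research Letters* 47, 21–24, 2019.

[9] J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38, 248–264, 2013.

[10] A. Harrow, A. Natarajan, X. Wu. Limitations of semidefinite programs for separable states and entangled games. *Communications in Mathematical Physics* 366, 423–468, 2019.

[11] J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015. Full version: arXiv:1411.6317.

[12] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867, 1993.

[13] V. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics* 152, 314–335, 2000.

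[14] V. Milman, G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces.* Lecture Notes in Mathematics 1200, Springer, 1986.

[15] T. Miltzow, R. Schmiermann. On classifying continuous constraint satisfaction problems. arXiv:2106.02397.

[16] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17, 533–540, 1965.

[17] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, 2003.

[18] D. Steinberg. *Computation of Matrix Norms with Applications to Robust Optimization.* Master's thesis, Technion, 2005.

[19] J. Sturm, S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research* 28, 246–267, 2003.

[20] J. Thapper, S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM* 63(4), 2016.

[21] J. Toland. Duality in nonconvex optimization. *Journal of Mathematical Analysis and Applications* 66, 399–415, 1978.
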